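# Any Aggregation Rule in One Round Trip through a Non-Colluding Server, at Twice the Amortized Online Plaintext Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secure embedding aggregation lets N clients average the embeddings of shared entities through a curious server. We ask what it costs to replace the average by an arbitrary function of all clients' data. For sufficiently long batches and semi-honest parties, the cost does not depend on the function. Every function with n input bits and m output bits per client can be evaluated in one round trip, with amortized online upload 2n and download 2m. The protocol needs no dealer and no computational assumption. The clients share one random key, and each also sends an input-independent message of 2mT/(N−T) bits per instance. Privacy is perfect against any T < N clients and statistical against a server that colludes with none of them. The factor two is optimal among one-round-trip guarantees covering all functions and all N, and no number of rounds brings it below 3/2. For a fixed number of parties, the same encoding gives constant-round protocols with linear amortized communication for every function, assuming either an honest majority or a linear amount of correlated randomness. The required batch length is at least doubly exponential in the input length of one instance, so these results concern capacity and are not practical protocols.**

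***Index Terms*—Secure Embedding Aggregation, Oblivious Server, Amortized Communication, Information-Theoretic Secure Computation.**

## I. Introduction

In federated representation learning, each client holds embeddings for a private set of entities. Without privacy, aggregation takes one round trip. Every client uploads its embeddings and downloads the aggregates for its own entities.

Li, Tang, Zhu, Zhang, Sun and Dong [1] protect this step against either a curious server or $T<N/2$ colluding clients. Their protocol, SecEA, handles each nonlinear part of the task with a separate tool: set union for alignment, private retrieval for selection, and Paillier encryption with a garbled circuit for division by a hidden count. They identify the public, static union and the use of Paillier encryption as its limitations.

Further nonlinear steps arise naturally. An exact mean of quantized vectors can expose the count through its denominators, which calls for rounding. Robust training calls for medians or trimmed means. This raises a general question: *must the communication of unconditionally secure aggregation grow with the complexity of the rule?*

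We show that for long batches it need not, even with the single round trip of the plaintext protocol. Table I compares our protocol, MixEA, with the available one-round-trip methods.

**TABLE I.** Online bits per client and instance. The first three rows are perfectly private and apply to a single instance. The last row needs a long batch and is statistically private against the server.

| Method | Rule | Setup | Upload | Download |
|---|---|---|---|---|
| Oblivious-server summation [2] | sum | dealer | $n$ | $n$ |
| Private simultaneous messages [3], [4] | any | common key | exponential in $n$ | $m$ |
| One-time truth tables [5] | any | dealer, exponential keys | $n$ | $(N-1)n+m$ |
| **MixEA** | any | common key, one offline message | $2n$ | $2m$ |

The contributions are as follows. All concern semi-honest parties and a batch length tending to infinity.

- **Every rule at factor two (Theorem 1).** MixEA evaluates any function with upload $(a+1)n$ and download $(1+1/a)m$ online, for any integer $a\ge1$. It is private against the server alone or against $T$ clients.
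- **No union and no homomorphic encryption (Corollary 1).** For long embeddings, any coordinatewise aggregation rule can be run on private, changing entity sets.
- **Lower bounds (Theorems 2 and 3).** As $N$ and the value length grow, each of the above pairs is optimal for one round trip. With unlimited interaction, the total must still approach at least $3/2$ times the plaintext cost.
- **General secure computation (Theorem 4).** For fixed $N$, every function has a constant-round, statistically private protocol with linear amortized communication. This holds with an honest majority and no setup, or against any coalition with linear-size correlated randomness.

### Related works

**Secure aggregation.** Exact rates are known for summation and other linear tasks in several models [2], [6]–[8]. Our communication pattern is that of Sun [2]. These results rely on linearity of the task.

**Arbitrary functions.** For a single instance, the general protocols of [3]–[5] need superpolynomial communication or correlated randomness. Removing such costs is tied to open problems on locally decodable codes [9]. Mass production of circuits [10], [11], combined with gate-by-gate secure computation, gives amortized cost polynomial in the input length, with a growing number of rounds. Amortized lower bounds for three parties appear in [12]. We know of no earlier linear amortized bound for all functions in the settings of Theorems 1 and 4.

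**Splitting and mixing.** We use shifted truth tables from [5] and the idea of splitting an instance into individually random queries from [13]. Mixing such queries with dummies in front of one server comes from [14], [15]. Pairing slots that carry complementary random functions is inspired by ergodic interference alignment [16]. The additional step here is to make the exponentially long part of each query independent of the input. It then serves as a public address and is never transmitted.

## II. Problem Formulation

### A. Notation

We write $[N]=\{1,\dots,N\}$. Bit strings are vectors over $\mathbb F_2$, and logarithms are binary. Distance between distributions means total variation distance.

### B. Problem setting

An *aggregation rule* is any function
$$f=(f_1,\dots,f_N):(\{0,1\}^n)^N\to(\{0,1\}^m)^N,\qquad N\ge2.$$
A *batch* consists of $L$ instances. In each instance, client $i$ holds the $i$th argument and must learn the value of $f_i$. The inputs are arbitrary, and no distribution on them is assumed. In the plaintext protocol each client uploads $Ln$ bits and downloads $Lm$ bits.

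Clients communicate only with the server. Keys are independent of the inputs, and the schedule and lengths of messages are fixed in advance. In *one round trip*, each client sends one message and then receives one reply. A part of the upload that does not depend on the inputs is *offline*. It may be sent beforehand or together with the rest.

### C. Threat model

All parties follow the protocol and are computationally unbounded. As in [1], the adversary sees the view of either the server or at most $T$ clients. We allow every $0\le T<N$. Section VI removes the separation between the server and the clients.

### D. Secure aggregation of a batch

**Definition 1.** A protocol is $(T,\varepsilon)$-*secure* if the following hold for every batch.

- **Privacy against clients.** The view of any set of at most $T$ clients can be sampled exactly from their inputs and outputs.
- **Privacy against the server.** The server's view is within distance $\varepsilon$ of one fixed distribution.
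- **Correctness.** Every client always obtains its outputs.

## III. Cryptographic Primitives

### A. Overview

Shuffling a batch hides the order of its instances but reveals their histogram. We first split each instance into uniformly distributed queries, which makes the expected histogram flat for every batch. A vanishing fraction of dummies then hides the fluctuations. A second primitive masks the individual answers, so that clients learn only their differences.

### B. Encoding into public bins

Let $G=\mathbb F_2^\nu$ and $Y=\mathbb F_2^\mu$, and let $\Gamma$ be the set of all functions $G\to Y$.

**Lemma 1.** *Fix $\varphi_0,\dots,\varphi_a\in\Gamma$. For all large $J$ there are $M=(a+1)J+O(J^{3/4})$ slots with public labels $h_t\in\Gamma$, each label occurring equally often, and a uniform key $\kappa$ of $\nu M+\lceil\log J\rceil$ bits, with the following properties.*

*The key determines functions $g_1,\dots,g_J\in\Gamma$, a vector $z\in G^M$, and distinct slots $t(l,s)$ for $l\in[J]$ and $0\le s\le a$. For $x\in G^J$, define*
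$$c_t=\begin{cases}x_l+z_t,&t=t(l,s)\text{ for some }l,s,\\ z_t,&\text{otherwise.}\end{cases}\tag{1}$$

1. *For every key and every $t=t(l,s)$, we have $h_t(c_t)=g_l(x_l)+\varphi_s(x_l)$.*
2. *For every $x$, the array $c$ is within distance $O(J^{-1/4})$ of a distribution that depends only on $\nu,\mu,a,J$.*

*The implied constants depend only on $\nu,\mu,a$.*

*Proof.* We construct a long key and then shorten it. Put
$$\Omega=\Gamma\times G,\qquad \lambda=\lfloor(a+1)J/|\Omega|\rfloor,\qquad W=\lceil J^{3/4}\rceil.$$
For each $h\in\Gamma$, create a *bin* of $|G|(\lambda+W)$ slots labelled $h$. Thus $M=|\Omega|(\lambda+W)$.

**Step 1 (splitting).** Choose all $g_l\in\Gamma$ and $z_{l,s}\in G$ independently and uniformly. Define the *item* $(l,s)$ to have label and content
$$h_{l,s}=(g_l+\varphi_s)(\,\cdot+z_{l,s}),\qquad c_{l,s}=x_l+z_{l,s}.$$
Then $h_{l,s}(c_{l,s})=g_l(x_l)+\varphi_s(x_l)$. The label does not depend on $x$. Given $z_{l,s}$ the label is uniform, so each item is uniform on $\Omega$.

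Let $n(\omega)$ count the items equal to $\omega\in\Omega$. It is a sum over $l$ of $J$ independent variables in $[0,a+1]$, each with mean $(a+1)/|\Omega|$. Its variance is therefore at most $(a+1)^2J/|\Omega|$. Hence
$$\frac1W\sum_{\omega\in\Omega}\mathbb E|n(\omega)-\lambda|\le\eta:=\frac{(a+1)\sqrt{J|\Omega|}+|\Omega|}{W}=O(J^{-1/4}).\tag{2}$$

**Step 2 (filling the bins).** Say that *overflow* occurs if some label is carried by more than $|G|\lambda+W$ items. This event does not depend on $x$. It implies $\sum_\omega|n(\omega)-\lambda|>W$, so by (2) its probability is at most $\eta$. Condition the choices in Step 1 on no overflow.

Put each item into the bin with its label. For every $h\in\Gamma$ and nonzero $c\in G$, independently choose $u(h,c)$ uniformly from $\{0,\dots,W-1\}$, and add that many dummies with content $c$ to bin $h$. They fit, because
$$|G|\lambda+W+(|G|-1)W=|G|(\lambda+W).$$
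Fill the rest of each bin with dummies of content $0$, and arrange each bin in an independent, uniformly random order.

Let $t(l,s)$ be the position of item $(l,s)$, and set $z_{t(l,s)}=z_{l,s}$. In a dummy slot, let $z_t$ be the dummy's content. None of these choices uses $x$. This gives (1) and property 1.

**Step 3 (privacy).** Consider the vector
$$V=\big(n(h,c)+u(h,c)\big)_{h\in\Gamma,\ c\ne0}.$$
Bin sizes are fixed, so $V$ determines the multiset of contents in each bin. Given $V$, the array is a uniformly random arrangement of these multisets. It therefore suffices to compare $V$ with $V_0=(\lambda+u(h,c))_{h,\,c\neq0}$, which also describes a valid filling.

Shifting a uniform variable on $W$ consecutive integers by $k$ moves its distribution by at most $|k|/W$. Without the conditioning in Step 2, inequality (2) thus bounds the distance between $V$ and $V_0$ by $\eta$. The conditioning adds at most $\eta$. This proves property 2 for the long key.

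**Step 4 (shortening the key).** We use the sampling argument of Newman [17]. Draw $S=2^{\nu M+\lceil\log J\rceil}\ge J|G|^M$ independent long keys, and fix $x$.

By Cauchy–Schwarz, the empirical distribution of the $S$ encodings of $x$ has expected distance at most $\frac12\sqrt{|G|^M/S}\le J^{-1/2}$ from the true distribution. Changing one sample changes this distance by at most $1/S$. By McDiarmid's inequality, the distance exceeds $2J^{-1/2}$ with probability at most
$$\exp(-2S/J)\le\exp(-2|G|^M)<|G|^{-J}.$$
Some list of $S$ keys therefore works for all $x\in G^J$. Fix it publicly, and let $\kappa$ be a uniform index into it. Property 1 holds for every key in the list. ∎

### C. Masks hidden from T clients

We use the standard method of extracting randomness with a matrix [18]. Let $\mathbb F$ be a field with at least $N^2$ elements, and let $P$ be an $N(N-T)\times NT$ Cauchy matrix over $\mathbb F$. Every square submatrix of a Cauchy matrix is invertible. Assign $N-T$ rows and $T$ columns to each client. For $T=0$, the map $P$ is zero.

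**Lemma 2.** *Let each client $i$ choose $\rho_i\in\mathbb F^T$ independently and uniformly. For $|\mathcal C|\le T$, the part $(P\rho)_{\mathcal C}$ assigned to $\mathcal C$ is uniform given $\rho_{\mathcal C}$.*

*Proof.* The submatrix with the rows of $\mathcal C$ and the columns of the other clients has $|\mathcal C|(N-T)$ rows and $(N-|\mathcal C|)T$ columns. It has at least as many columns as rows, so it has full row rank. ∎

## IV. MixEA Protocol

**Setup Phase.** Fix an integer $a\ge1$. Let $\theta=\lceil2\log N\rceil$, $\mathbb F=\mathbb F_{2^{m\theta}}$ and $\beta=(N-T)\theta$.

A *block* consists of $\beta$ instances, so one client's outputs on a block form an element of $\mathbb F^{N-T}$. A *group* consists of $a$ blocks. Pad the batch with all-zero instances to obtain $J=\lceil L/(a\beta)\rceil$ groups.

Let $G=(\mathbb F_2^{a\beta n})^N$ be the space of joint inputs of a group, and let $Y=(\mathbb F^{N-T})^N$ be the space of joint outputs of a block. The input of group $l$ is $x_l=(x_{l,1},\dots,x_{l,N})\in G$. Put $\varphi_0=0$, and for $s\in[a]$ let $\varphi_s(x_l)$ be the outputs of $f$ on block $s$ of the group.

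Apply Lemma 1 to these functions. The clients' common key consists of $\kappa$ and independent uniform pads $\zeta_t\in(\mathbb F^T)^N$, one for each slot. The server has no key.

**Round 0 (Offline Masks).** For each group $l$, client $i$ privately chooses a uniform $\rho_{l,i}\in\mathbb F^T$. For each slot $t$, it sends
$$e_{t,i}=\begin{cases}\rho_{l,i}+\zeta_{t,i},&t=t(l,s)\text{ for some }l,s,\\ \zeta_{t,i},&\text{otherwise.}\end{cases}$$
This message needs no reply and can accompany the next one.

**Round 1 (Upload).** For each slot $t$, client $i$ sends its component of $c_t$ in (1). This component depends only on the key and on the client's own input.

**Round 2 (Download).** For each slot, the server computes
$$b_t=h_t(c_t)+Pe_t\in Y$$
and sends the $j$th component of $b_t$ to client $j$.

**Decoding.** For $t=t(l,s)$, Lemma 1 gives
$$b_t-P\zeta_t=g_l(x_l)+P\rho_l+\varphi_s(x_l).\tag{3}$$
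Client $j$ computes its component of the left side. It subtracts the value for $s=0$ from the value for each $s\in[a]$, which yields its outputs.

### A. Illustrative example

Three clients hold one bit per instance and want the median, that is, the majority. To show the encoding alone, we omit the client masks and use a single output bit.

There are 256 functions $\{0,1\}^3\to\{0,1\}$, and hence 256 bins. For an instance $x$, the key supplies $g,z_0,z_1$. The clients write $x+z_0$ into a slot of bin $g(\cdot+z_0)$, and $x+z_1$ into a slot of bin $(g+\mathrm{maj})(\cdot+z_1)$. The server evaluates every slot's label on its content. The two answers are $g(x)$ and $g(x)+\mathrm{maj}(x)$, whose sum is the median.

Apart from dummies, each client sends two bits and receives two bits per instance. For any long batch, each bin shows the eight possible contents about equally often, in random order.

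## V. Theoretical Analysis

### A. Security analysis

**Theorem 1.** *Fix $N\ge2$, $0\le T<N$, integers $n,m,a\ge1$, and any rule $f$. For all large $L$, MixEA is a $(T,O(L^{-1/4}))$-secure one-round-trip protocol. Up to additive terms $O(L^{3/4})$, each client communicates the following numbers of bits:*
$$\underbrace{(a+1)Ln}_{\text{online upload}},\qquad\underbrace{\left(1+\tfrac1a\right)Lm}_{\text{download}},\qquad\underbrace{\left(1+\tfrac1a\right)\tfrac{T}{N-T}Lm}_{\text{offline upload}}.$$
*The common key exceeds the total upload of all clients by only $O(\log L)$ bits. Neither the implied constants nor the server's program depends on $f$.*

*Proof of security.* Correctness follows from (3).

The server sees $(c,e)$. The pads $\zeta$ make $e$ uniform and independent of $c$. Privacy against the server is then property 2 of Lemma 1.

Now let $|\mathcal C|\le T$. Fix the batch, the common key and the coalition's private masks. By Lemma 2, the vectors
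$$r_l=\big(g_l(x_l)+P\rho_l\big)_{\mathcal C},\qquad l\in[J],$$
are independent and uniform. In slot $t=t(l,s)$, the coalition receives
$$r_l+\varphi_s(x_l)_{\mathcal C}+(P\zeta_t)_{\mathcal C}.$$
The middle term is either zero or part of its outputs. In a dummy slot it receives $(h_t(z_t)+P\zeta_t)_{\mathcal C}$, which depends only on the key.

A simulator samples the key, the coalition's masks and uniform $r_l$, and evaluates these expressions. This reproduces the view exactly. ∎

### B. Complexity analysis

We now prove the cost claims of Theorem 1. There are $M=(a+1)L/(a\beta)+O(L^{3/4})$ slots.

**Online Communication Cost.** In each slot, a client uploads $a\beta n$ bits and downloads $\beta m$ bits.

**Offline Communication Cost.** In each slot, a client sends $Tm\theta=\beta mT/(N-T)$ bits.

**Key Length.** The key $\kappa$ is $\lceil\log J\rceil$ bits longer than $c$, and $\zeta$ has the length of $e$.

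Multiplying the per-slot costs by $M$ completes the proof. ∎

**Corollary 1.** *Fix $N$, $T<N$ and $\delta>0$. Let each client hold $k$ entities with $\ell$-bit names and $d$-dimensional embeddings with $w$-bit coordinates, where $k,\ell,w$ are fixed. Fix any rule that computes a $w$-bit output coordinate from the corresponding coordinates of an entity's owners, such as the rounded mean or the median.*

*For all large $d$, there is a $(T,\delta)$-secure one-round-trip protocol whose only setup is a common client key. Its online upload and its download are each at most $(2+\delta)kdw$ bits. Its offline upload is at most $(2+\delta)\frac{T}{N-T}kdw$ bits.*

*Proof.* Cut the embeddings into chunks of $s$ coordinates. Let one instance consist of the clients' entity lists and one chunk. Then $n=k(\ell+sw)$ and $m=ksw$. Choose $s$ so that $2n<(2+\delta)m$, and apply Theorem 1 with $a=1$ and $L=\lceil d/s\rceil$. ∎

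The entity lists are ordinary private inputs. Nothing about their union or the counts is revealed beyond what the outputs imply. With a fresh key, the lists may change in every training round.

### C. Lower bounds

The lower bounds use entity-wise summation. In each instance, client $i$ holds an entity in $[N]$ and a value in $\mathbb F_2^w$. It must learn the sum of the values attached to its entity.

Call $(U,D)$ *achievable* if, for an unbounded sequence of lengths $L$, there are protocols in which each client uploads at most $(U+o(1))Lw$ bits online and downloads at most $(D+o(1))Lw$ bits. Here we allow arbitrary input-independent correlated keys, including a server key that absorbs all offline messages. We require only vanishing error and vanishing leakage to the server, for every batch. No privacy against clients is required.

Let $Q$ be the server's key and coins, and let $K$ be all parties' keys and coins. A *pattern* fixes the clients' entities, identically in all instances. Write $v_i$ for the $Lw$ value bits of client $i$. If exactly two clients share an entity, each can decode the other's values.

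We measure entropy in units of $Lw$ bits and suppress $o(1)$ terms, including those from Fano's inequality. We also use the following continuity bound [19]. If two distributions of $(A,B)$ are at distance at most $\varepsilon$, their values of $H(A\mid B)$ differ by at most $2\varepsilon\log|\mathcal A|+2$ bits, where $\mathcal A$ is the alphabet of $A$. Transcripts have $O(L)$ bits, so privacy against the server implies:

> (∗) The entropy of one part of the transcript, given $Q$ and another part, is the same for all patterns up to $o(1)$.

**Theorem 2.** *Let $a\ge1$ be an integer and suppose $\sigma=\lfloor N/(2a+2)\rfloor\ge1$. Every pair achievable in one round trip satisfies*
$$U+a^2D\ge(a+1)^2-\frac{2a}{\sigma+1}.$$

For this rule, Theorem 1 gives $U=(a+1)(1+\lceil\log N\rceil/w)$ and $D=1+1/a$. These meet the bound as $w,N\to\infty$. In particular, the optimal one-round-trip total $U+D$ tends to $4$.

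*Proof.* Put $\tau=a\sigma$ and $p=\sigma+\tau$. Choose $p$ clients as senders and $p$ others as receivers, numbering each set from $1$ to $p$. Give the senders independent uniform values $v=(v_1,\dots,v_p)$, and give everyone else zero.

For $r\in[p]$, pattern $r$ pairs sender $s$ with receiver $r+1-s$ for each $s\le r$. All other clients hold distinct, unshared entities.

Let $b_t$ now denote the entire download of receiver $t$. Let $c_{>s}$ denote the uploads of all clients except senders $1,\dots,s$. Define
$$F(s,t)=H(b_{t+1}\mid Q,c_{>s},b_{\le t}),$$
which is independent of the pattern by (∗). Downloads are functions of $Q$ and the uploads, so
$$\sum_{t=0}^{p-1}F(s,t)=H(b_{\le p}\mid Q,c_{>s})\le sU.\tag{4}$$

Under pattern $r$, put $q_r(s,t)=H(v\mid K,v_{>s},b_{\le t})$. Suppose $s\ge1$ and $s+t=r$. With one round trip, $(Q,c_{>s})$ is a function of $(K,v_{>s})$. Also, receiver $t+1$ decodes $v_s$. Therefore
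$$\begin{aligned}F(s,t)&\ge H(b_{t+1}\mid K,v_{>s},b_{\le t})\\&=q_r(s,t)-q_r(s,t+1)\\&=q_r(s,t)-q_r(s-1,t+1).\end{aligned}$$
Let $s_r=\min(\sigma,r)$. Since $q_r(0,r)=0$, the sum telescopes:
$$\sum_{s=1}^{s_r}F(s,r-s)\ge q_r(s_r,r-s_r).\tag{5}$$

For $r\le\sigma$, the right side equals $r$. For $r=\sigma+t$, each receiver $j\le t$ decodes the values of a sender with index above $\sigma$. Thus $H(b_j\mid K,v_{>\sigma})\le D-1$, and the right side of (5) is at least $\sigma-t(D-1)$.

Sum (5) over $r\in[p]$, and compare with (4) summed over $s\in[\sigma]$. This gives
$$(U-1)\sigma(\sigma+1)+(D-1)\tau(\tau+1)\ge2\sigma\tau.$$
Finally, $D\ge1$ and $\tau(\tau+1)\le a^2\sigma(\sigma+1)$. Dividing by $\sigma(\sigma+1)$ proves the claim. ∎

**Theorem 3.** *For even $N$, every pair achievable with any number of rounds satisfies $U+D\ge3-2/N$.*

*Proof.* Give all clients independent uniform values. Let $Z_i$ be the full transcript between client $i$ and the server, and let $Z=(Z_1,\dots,Z_N)$.

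Suppose that $i$ and $j$ are paired. The view of $j$ is determined by $K$, $Z_i$ and the values other than $v_i$, so these determine $v_i$ up to vanishing error. For fixed $K$, the string $Z_i$ is the transcript of a deterministic two-party protocol between $i$ and everyone else. By the rectangle property, $v_i$ remains independent of the other values given $(K,Z_i)$. Hence $H(v_i\mid K,Z_i)=0$. Client $i$ decodes $v_j$, so
$$H(v_i,v_j\mid K,Z_i)=0.\tag{6}$$
Given $(K,v_j)$, the transcript $Z_j$ is determined by the download of $j$, and it reveals $v_i$. With (6), this gives
$$H(Z_j\mid K,Z_i)\le H(Z_j\mid K,v_i,v_j)\le D-1.\tag{7}$$
Equation (6) also shows that $H(Z\mid K)=N$ under any perfect matching.

Under the matching $\{1,2\},\{3,4\},\dots$, the chain rule and (7) give
$$\sum_{i\text{ odd}}H(Z_i\mid K,Z_{<i})\ge N-\tfrac N2(D-1).$$
Under the matching $\{2,3\},\dots,\{N,1\}$, we also use $H(Z_1\mid K)\le1+D$ and obtain
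$$\sum_{i\text{ even}}H(Z_i\mid K,Z_{<i})\ge N-(1+D)-\left(\tfrac N2-1\right)(D-1).$$
Replacing $K$ by $Q$ can only increase these entropies. By (∗), the two resulting bounds may be added, which gives $H(Z\mid Q)\ge3N-2-ND$. The uploads and $Q$ determine $Z$, so $H(Z\mid Q)\le NU$. ∎

## VI. Extension to General Coalitions

Now let $N$ parties communicate over pairwise private channels. No party is assumed to stay outside the coalition, and a server may be counted as one of them. The steps below that apply a secret map to shared data follow known secret-shuffle techniques [20], [21].

**Theorem 4.** *For every $N$ there is a constant $C_N$ with the following property. For every rule $f$ and all large $L$, a batch can be evaluated without error in at most $C_N$ rounds, using at most $C_NL(n+m)$ bits of communication. The view of a semi-honest coalition can be simulated from its inputs and outputs within distance $O(L^{-1/4})$. This holds in each of two settings:*

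1. *The coalition has fewer than $N/2$ parties, and there is no setup.*
2. *The coalition has at most $N-1$ parties, and a dealer supplies at most $C_NL(n+m)$ bits of input-independent correlated randomness.*

*The threshold for $L$ and the constant in the distance depend on $N,n,m$.*

*Proof.* Take $G=\mathbb F_2^{Nn}$ and $Y=\mathbb F_2^{Nm}$. Apply Lemma 1 with $a=1$, $\varphi_0=0$ and $\varphi_1=h$. It turns a batch for any $h\in\Gamma$ into $|\Gamma|$ equally long batches, one for each public label. For a fixed key, the encoding (1) is affine and the decoding is linear.

A *stage* applies this transformation to every current batch, with independent keys. Let $\mathsf E_r$ and $\mathsf D_r$ be the encoding and decoding maps of stage $r$. After $R$ stages, the desired outputs are
$$\mathsf D_1\circ\cdots\circ\mathsf D_R\circ\mathsf{Ev}(X),\qquad X=\mathsf E_R\circ\cdots\circ\mathsf E_1(x),\tag{8}$$
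where $\mathsf{Ev}$ evaluates the public labels.

For fixed $R$, there are boundedly many batches, each of length $\Theta(L)$. Every intermediate array, and the keys of every stage, take at most $(2^R+o(1))LN(n+m)$ bits.

Fix the keys of all stages but one. The input to that stage is then fixed, and the later stages are fixed maps. By Lemma 1, $X$ is within $O(L^{-1/4})$ of a distribution that depends on the fixed keys but not on $x$.

The parties compute (8) on additive shares. They open $X$ to party 1, which computes and shares $\mathsf{Ev}(X)$. At the end, they open each output to its owner. It suffices to implement the maps so that the coalition misses the keys of some stage, and so that its view can be sampled from its inputs, its outputs, the keys it holds and $X$.

**Setting 1.** Let $T=\lfloor(N-1)/2\rfloor$, and let $S_1,\dots,S_R$ be all sets of $T+1$ parties. Every $S_r$ contains an honest party, and some $S_r$ is entirely honest. One member of $S_r$ samples the keys of stage $r$ and sends them to the other members. The inputs are first shared among $S_1$.

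To apply $\mathsf E_r$ or $\mathsf D_r$, the members of $S_r$ apply its linear part to their shares, and one of them adds the constant term. Each member then splits its share into fresh additive shares for the next set, or for $S_r$ itself if an opening follows.

The receiving set contains an honest party, so the messages that the coalition receives from honest parties are independent and uniform. The sending set also contains one, so the new honest shares are uniform subject to their sum. An opening can therefore be simulated from the opened value.

**Setting 2.** Let $R=N$, and let the dealer give the keys of stage $r$ to party $r$. Consider applying one of its maps, $y\mapsto Ay+z$, to a shared array $y$. The dealer supplies fresh additive sharings of a uniform vector $u$ and of $Au$. The parties open $y+u$ to party $r$, which adds $A(y+u)+z$ to its share of $Au$. In characteristic two, the resulting shares sum to $Ay+z$.

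The honest shares of $u$ make the messages to party $r$ uniform. The sharing of $Au$ makes the new honest shares uniform subject to their sum. The keys of an honest party's stage remain hidden.

In both settings, there are $O(R)$ rounds, each sending at most $N^2$ arrays or keys. The dealer supplies $O(RN)$ arrays and keys. Since $R$ depends only on $N$, the theorem follows. ∎

## VII. Discussion

### A. Relation to SecEA

For $T<N/2$, the offline message in Corollary 1 is asymptotically shorter than the online one. Counting both, a client with long embeddings uploads less than four times their size and downloads about twice their size. These factors do not grow with the number of clients or the size of the union. The lower bound of Theorem 2 already holds for entity-wise summation. In the limit considered here, no rule therefore needs a larger total online overhead than aggregation over hidden entities.

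### B. Limitation

The constants in Lemma 1 are polynomial in $|\Omega|=2^{\mu2^\nu+\nu}$. Our bounds thus take effect only for batches that are doubly exponential in the input length of a group, far beyond practical embedding dimensions. They give no improvement for a single instance.

Leakage to the server decreases only polynomially in $L$, and the short key comes from an existence argument. Theorem 1 assumes that the common key is already shared and remains unknown to the server. The constant $C_N$ in Theorem 4 grows rapidly with $N$.

With unlimited interaction, we do not determine the optimal total overhead. As $N$ and the value length grow, Theorems 1 and 3 place it between $3/2$ and $2$.

## VIII. Conclusion

For long batches and a semi-honest, non-colluding server, every aggregation rule can be evaluated in one round trip at twice the online plaintext cost, with a common client key and one input-independent message per client. No smaller factor holds for all rules and all numbers of clients in one round trip. For a fixed number of parties, the same encoding makes the amortized communication of general secure computation linear in the input and output lengths, given an honest majority or linear-size correlated randomness.
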